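# Calibrating Uniform Confidence Bands for the Quantile Regression Curve: A $2^{2/3}$ Law for the Bootstrap and Two Remedies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider the local polynomial quantile smoother of degree 1, 2 or 3, based on $n$ i.i.d. observations with $d$ covariates and bandwidth $h=n^{-\delta}$, and put $N=nh^d$. We assume smooth positive densities, a sufficiently smooth compactly supported kernel and a negligible bias. We expand the distribution of the maximal deviation over an interior cube to second order. The correct critical value exceeds the Gaussian one by an explicit term on the scale $N^{-1/3}(\log n)^{1/6}$, whose constant is positive for the local linear smoother.

The bootstrap does not reproduce this term. For $\delta>1/(7d)$, i.i.d. weights with variance $\omega$ and exponential tails multiply it by $\{(1+\omega)/\sqrt\omega\}^{2/3}\geqslant2^{2/3}$. For $\delta>1/(4d)$, Efron's bootstrap multiplies it by $2^{2/3}$. Local linear bands therefore undercover with Gaussian calibration and overcover with bootstrap calibration.

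Extrapolating between two bootstraps removes the term without estimating any density. Simulating the smoother in a normal working model reduces the coverage error to $N^{-1/2}$ up to logarithms, provided the standardised bias and the error of a conditional density estimate are of that order.

*Keywords:* Quantile Regression; Confidence Band; Coverage Error; Bootstrap; Brownian Motion with Parabolic Drift

*JEL classification:* C12; C14; C15

## 1 Introduction

A uniform confidence band turns a nonparametric quantile curve into a model check: a parametric form is rejected when it leaves the band. The verdict depends on the critical value, which may come from a Gaussian approximation or from the bootstrap. The two agree to first order. This paper determines the second-order error of both and shows how to remove it.

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathbb R^d\times\mathbb R$, with conditional cdf $F(y|x)$, conditional pdf $f(y|x)$ and design density $f_X$. Let $l(x)$ be the conditional $p$-quantile and $J=[0,1]^d$. Write $r(v)$ for the vector of monomials of degree at most $q$, starting with 1, and put $\rho_p(y)=y\{p-\mathbf 1(y\leqslant0)\}$. The quantile smoother $l_n(x)$ is the intercept of any minimiser of

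$$\sum_{i=1}^nK\Big(\frac{X_i-x}h\Big)\,\rho_p\Big\{Y_i-r\Big(\frac{X_i-x}h\Big)^{\!\top}\beta\Big\}.\tag{1}$$

Following Bickel and Rosenblatt (1973) and Härdle (1989), Härdle and Song (2008) gave a Gumbel limit for the maximal deviation when $q=0$ and $d=1$. Sabbah (2014) treated local polynomials, and Chao et al. (2017) treated several covariates. Gumbel approximations are only logarithmically accurate (Hall, 1991). This has led to bootstrap bands, as in Song et al. (2012), Chao et al. (2017) and Horowitz and Krishnamurthy (2017).

For linear statistics, Gaussian approximations of suprema have polynomial accuracy (Chernozhukov et al., 2014), and the optimal rate is now known (Chernozhukov et al., 2026). Quantile smoothers are reduced to linear statistics by the Bahadur representation (Kong et al., 2010; Guerre and Sabbah, 2012). Its remainder limits this route to $N^{-1/4}$, where $N=nh^d$. In parametric quantile regression the limitation is an artefact of the method (Portnoy, 2012).

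For the curve, part of the Bahadur remainder does affect coverage. Under the assumptions of Section 2 and for $q\geqslant1$, we show that

$$\text{correct critical value}=c_\alpha+\bar m_n+o(b_n),\qquad\text{bootstrap critical value}=c_\alpha+2^{2/3}\,\bar m_n+o(b_n).$$

Here $c_\alpha$ is the Gaussian critical value, $b_n=N^{-1/3}(\log n)^{1/6}$, and $\bar m_n=O(b_n)$ is explicit. The second formula is for weights of variance one and needs a mild restriction on $h$. Other variances give a larger factor. We then construct two bands that remove the second-order term, the second of them with coverage error $N^{-1/2}$ up to logarithms when bias and nuisance estimation permit.

The constant in $\bar m_n$ is the expected maximum of a Brownian field minus a parabola. Corrections of this type go back to Daniels (1974), Barbour (1975), Daniels and Skyrme (1985) and Groeneboom (1989), who studied processes whose *mean* has a peak. Here the peak is random and competes with a growing number of others. For a single quantile the bootstrap has a random error of order $n^{-1/4}$ (Falk and Reiss, 1989). Along the curve that error averages out, and the factor $2^{2/3}$ remains.

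Section 2 states the results, Section 3 proves them, and Section 4 evaluates the constants in an example.

## 2 Results

We use the following assumptions. "Smooth" means infinitely differentiable.

(A1) $K$ is a symmetric probability density supported in $[-1,1]^d$, with Lipschitz derivatives of order $2d-1$. If $d=1$, then $K''$ has bounded variation.

(A2) $F(\cdot|x)$ is continuous for every $x$. On a neighbourhood of $J$, $f_X$ is smooth and positive, $F(y|x)$ is smooth near the graph of $l$, and $f_0(x)=f\{l(x)|x\}$ is positive.

(A3) $h=n^{-\delta}$ with $0<\delta<1/d$, and one of two cases holds.

- *Case I:* $q\in\{1,2,3\}$ and $\delta\geqslant1/(2q+2+d)$.
- *Case II:* $q=0$ and $\delta<1/(d+2)$.

(A4) $p,\alpha\in(0,1)$ are fixed, and the shape $s(x)$ of the band is smooth and positive.

For $d=1$, assumption (A1) admits the quartic kernel but not the Epanechnikov kernel. Case II contains the setting of Härdle and Song (2008).

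Put $L=\log n$, $g=Kr$ and $f_1=f_0f_X$. The equivalent kernel $K_q$ is the first coordinate of $(\int Krr^\top)^{-1}g$. With $\|\cdot\|$ the $L^2$ norm, define

$$\sigma^2(x)=\frac{p(1-p)\|K_q\|^2}{f_0^2(x)f_X(x)},\qquad\Lambda=\frac{\int\nabla K_q\nabla K_q^\top}{\|K_q\|^2},\qquad T_n=\sup_{x\in J}\frac{N^{1/2}|l_n(x)-l_h(x)|}{s(x)} .$$

Here $l_h$ is the population version of $l_n$, obtained by minimising the expectation of (1) after subtracting its value at $\beta=0$. The bias $l_h-l$ is $O(h^{q+1})$, and $O(h^{q+2})$ for even $q$.

Let $W(dz)$ be Gaussian white noise with variance $p(1-p)f_X(hz)\,dz$. For $t\in\mathcal T=h^{-1}J$ put

$$D(t)=\int g(z-t)\,r(z-t)^\top f_1(hz)\,dz,\qquad B(t)=D(t)^{-1}\!\int g(z-t)\,W(dz).$$

The first coordinate of $B$, written $a(t)=\int k_t(z)W(dz)$, is the Gaussian counterpart of $N^{1/2}(l_n-l_h)(ht)$. Its variance is $\sigma^2(ht)+O(h)$. The *Gaussian critical value* $c_\alpha$ is the $(1-\alpha)$-quantile of $\sup_{\mathcal T}|a(t)|/s(ht)$. We put $u(x)=c_\alpha s(x)/\sigma(x)$.

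Let $\Gamma(\zeta)$ be a mixture of functions $|v\cdot\zeta|$ on $\mathbb R^d$. Let $\mathbb W$ be a centred Gaussian field with $\mathbb W(0)=0$ and $\mathsf E\{\mathbb W(\zeta)-\mathbb W(\zeta')\}^2=\Gamma(\zeta-\zeta')$. For positive definite $H$ define

$$\mathfrak m(\Gamma,H)=\mathsf E\sup_\zeta\{\mathbb W(\zeta)-\zeta^\top H\zeta/2\}.$$

For standard Brownian motion and $H=1$ this is $c_*=0.99619\ldots$ (Janson et al., 2010).

Let $\Pi$ be the orthogonal projection in $L^2(K)$ onto polynomials of degree at most $q$, and put

$$P_K=\frac{\Pi\nabla K_q-\nabla\Pi K_q}{\|K_q\|^2},\qquad\Gamma_K(\zeta)=\frac1{\|K_q\|}\int K_q^2(v)\,|P_K(v)\cdot\zeta|\,dv,\qquad C_K=\mathfrak m(\Gamma_K,\Lambda).$$

Then $C_K>0$ unless $P_K\equiv0$. For $q=1$, integration by parts gives $P_K(v)=-\frac12(\int ww^\top K(w)dw)^{-1}v$, so $C_K>0$. Finally define the local correction and its scale:

$$\begin{aligned}\text{Case I:}\quad&m_n(x)=C_K\Big\{\frac{u(x)}{p(1-p)f_X(x)N}\Big\}^{1/3},&&b_n=N^{-1/3}L^{1/6};\\ \text{Case II:}\quad&m_n(x)=c_*\Big\{\frac{hf_0(x)}{p(1-p)}\Big\}^{2/3}\Big\{\frac{\nabla l(x)^\top\Lambda^{-1}\nabla l(x)}{u(x)}\Big\}^{1/3},&&b_n=h^{2/3}L^{-1/6}.\end{aligned}$$

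**THEOREM 2.1** *Assume (A1)–(A4). There are numbers $\nu_n$ with $1/C\leqslant\nu_n\leqslant L^C$ and probability measures $\mu_n$ on $J$, determined by the Gaussian model, such that with $\bar m_n=\int(\sigma/s)\,m_n\,d\mu_n$,*

$$\mathrm P(T_n\leqslant c_\alpha+y)=1-\alpha+\nu_n\{y-\bar m_n+o(b_n)\}\tag{2}$$

*uniformly for $y=O(b_n)$. If $s=\sigma$, then $c_\alpha\sim(2d\delta L)^{1/2}$ and*

$$\nu_n\sim(1-\alpha)|\log(1-\alpha)|\,c_\alpha,\qquad\bar m_n=\int_Jm_n(x)\,dx+o(b_n).$$

Now multiply the $i$-th term of (1) by a random weight $w_i$, independent of the data, and call the resulting smoother $l_n^*$. We allow two schemes.

(B1) The $w_i\geqslant0$ are i.i.d. with mean 1, variance $\omega>0$ and a finite exponential moment, and $\delta>1/(7d)$.

(B2) The $w_i$ are Efron's multinomial weights, $\omega=1$, and $\delta>1/(4d)$.

Let $c_\omega^*$ be the conditional $(1-\alpha)$-quantile, given the data, of $T_n^*=\sup_J(N/\omega)^{1/2}|l_n^*-l_n|/s$. Put

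$$A(\omega)=\Big(\frac{1+\omega}{\sqrt\omega}\Big)^{2/3}\geqslant A(1)=2^{2/3}.$$

**THEOREM 2.2** *Assume (A1)–(A4), Case I, and (B1) or (B2). Outside an event of probability $O(N^{-1/2}L^C)$,*

$$c_\omega^*=c_\alpha+A(\omega)\,\bar m_n+o(b_n),$$

*with a deterministic bound on the remainder. Consequently*

$$\mathrm P(T_n\leqslant c_\omega^*)=1-\alpha+\nu_n\big[\{A(\omega)-1\}\bar m_n+o(b_n)\big].$$

For $q=1$ we have $\bar m_n\asymp b_n$. The Gaussian band then undercovers, and every one of these bootstrap bands overcovers by at least $2^{2/3}-1\approx0.59$ times as much, asymptotically. Since $A$ is known, one can extrapolate in the manner of Bickel and Yahav (1988).

**COROLLARY 2.1** *Under the assumptions of Theorem 2.2, take two schemes with $A(\omega_1)\neq A(\omega_2)$ and put*

$$\hat c=c^*_{\omega_1}-\frac{A(\omega_1)-1}{A(\omega_2)-A(\omega_1)}\,(c^*_{\omega_2}-c^*_{\omega_1}).$$

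*Then $\mathrm P(T_n\leqslant\hat c)=1-\alpha+o(\nu_nb_n)$.*

With $s\equiv1$ this band uses no density estimate and no kernel constant.

Because (2) is uniform in $y$, these results hold with $l$ in place of $l_h$ whenever $N^{1/2}\sup_J|l_h-l|=o(b_n)$. For $d=1$ this covers $q=1$ with $\delta>5/17$, $q=3$ with $\delta\geqslant1/5$, and $q=0$ with $3/11<\delta<1/3$. For the same reason $s$ may be replaced by an estimate whose uniform relative error is $o(b_nL^{-1/2})$ outside an event of probability $o(b_n)$.

Corollary 2.1 does not claim to gain a power of $N$. The next construction does. With $\varphi,\Phi$ the standard normal pdf and cdf, put

$$y_p(U)=\varphi\{\Phi^{-1}(p)\}\{\Phi^{-1}(U)-\Phi^{-1}(p)\}.$$

Let $\hat f_0$ and $\hat s$ be positive estimates of $f_0$ and $s$. Draw independent uniform variables $U_i^\circ$ and compute the smoother $l_n^\circ$ from the pairs $(X_i,\,y_p(U_i^\circ)/\hat f_0(X_i))$. Let $c^\circ$ be the conditional $(1-\alpha)$-quantile of $T^\circ_n=\sup_JN^{1/2}|l_n^\circ|/\hat s$.

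**THEOREM 2.3** *Assume (A1)–(A4) and Case I. Suppose that, with probability at least $1-e_n$, the relative errors of $\hat f_0$ and $\hat s$ are at most $e_n$ on a neighbourhood of $J$. Then*

$$\mathrm P\big\{|l_n(x)-l(x)|\leqslant N^{-1/2}c^\circ\hat s(x)\ \ \forall x\in J\big\}=1-\alpha+O\big\{(N^{-1/2}+N^{1/2}h^{q+1}+e_n)L^C\big\}.$$

For $d=1$, $q=3$, $h=n^{-1/5}$ and $e_n=O(n^{-2/5})$, the error is $O(n^{-2/5}L^C)$. Under (A2), higher-order kernel estimates attain this $e_n$. We do not claim that the rate is optimal. Simulation from uniform scores goes back to Parzen et al. (1994), and Song et al. (2012) also couple simulated with true errors through their quantiles. What matters here is that the nonlinear smoother itself is simulated.

The mechanism behind Theorems 2.1 and 2.2 is as follows. Put

$$\eta=N^{-1/2}+h^{q+1}.$$

As $t$ moves, the fitted polynomial sweeps across observations. This adds to $a(t)$ a Brownian noise with variance about $\eta$ per unit length. At the highest peak of $a$ the noise has size $\eta^{1/2}$, but it is centred and so has no first-order effect. The maximum does profit from the noise within distance $\eta^{1/3}$ of the peak, and gains about $\eta^{2/3}$. The bootstrap fit sweeps across the *observed* points, which are already irregular. Its noise is therefore proportional to $\mathsf Ew_i^2=1+\omega$ rather than to $\omega$.

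## 3 Proof

An event is *negligible* if its probability is $O(n^{-c})$ for every $c$. We write $X\prec y$, or $X=O_\prec(y)$, if $|X|\leqslant L^Cy$ outside a negligible event, uniformly in all free variables. By Markov's inequality, such bounds also hold conditionally, outside a further negligible event. The suprema whose expectations we take have polynomially bounded second moments, so negligible events can be ignored in those expectations. Note that $h\leqslant\eta^{1/4}$, and that $b_n$ equals $\eta^{2/3}$ up to logarithmic factors.

Put $z_i=X_i/h$ and $\psi(y)=p-\mathbf 1(y\leqslant0)$. To a pair $(t,\beta)$ belongs the surface $\theta(z)=r(z-t)^\top\beta$. Let the weights be as in (B1), or all equal to 1. The score is

$$\mathcal S_w(t,\beta)=N^{-1/2}\sum_iw_i\,g(z_i-t)\,\psi\{Y_i-\theta(z_i)\},\qquad\bar{\mathcal S}=\mathsf E\,\mathcal S_w .$$

It is a negative multiple of a subgradient of the convex criterion. This gives two facts.

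(C1) If $(\beta-\bar\beta)^\top\mathcal S_w(t,\beta)<0$ on a sphere centred at $\bar\beta$, then all minimisers lie inside that sphere.

(C2) At every minimiser, $\mathcal S_w\prec N^{-1/2}$. Indeed, almost surely no polynomial of degree $q$ interpolates more than $\dim r$ observations.

We first describe the population fit. Let $\beta_0$ be the coefficient vector of the Taylor polynomial of $v\mapsto l(x+hv)$, and let $h^{q+1}l_1(x,h,v)$ be the remainder. Substitute $\beta=\beta_0+h^{q+1}\beta_1$ in $\bar{\mathcal S}=0$ and divide by $N^{1/2}h^{q+1}$. The resulting equation is smooth in $(x,h,\beta_1)$ up to $h=0$, where it reduces to $\int g\,(l_1-r^\top\beta_1)\,dv=0$. The implicit function theorem gives a smooth solution $\beta_1(x,h)$. By convexity this yields the population minimiser $\beta_h(t)$. Its surface satisfies

$$\theta_{h,t}(z)-l(hz)=h^{q+1}\{r(z-t)^\top\beta_1(ht,h)-l_1(ht,h,z-t)\}.\tag{3}$$

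For bounded $z-t$, this difference and its first two $t$-derivatives are $O(h^{q+1})$. For even $q$, the intercept of $\beta_1(x,0)$ vanishes by symmetry. For $q=0$, $\nabla_t\theta_{h,t}=h\nabla l(ht)+O(h^2)$.

Call $(t,\beta)$ *admissible* if $t\in\mathcal T$ and $|\beta-\beta_h(t)|\leqslant L^2N^{-1/2}$. Put $U_i=F(Y_i|X_i)$, $\pi_n=L^3\eta$, and

$$\xi_i=p-\mathbf 1(U_i\leqslant p),\qquad I_i=\mathbf 1\{p-p\pi_n<U_i\leqslant p+(1-p)\pi_n\}.$$

Observations with $I_i=1$ are said to lie *in the strip*. The strip is placed so that $X_i$, $\xi_i$ and $I_i$ are independent. An admissible surface is within $O(L^2\eta)$ of $l$, so $\psi\{Y_i-\theta(z_i)\}=\xi_i$ outside the strip. Hence, for admissible pairs,

$$\mathcal S_w(t,\beta)=N^{-1/2}\sum_i(1-I_i)\,w_i\,\xi_i\,g(z_i-t)+R_w(t,\beta)+\bar{\mathcal S}(t,\beta),\tag{4}$$

where $R_w$ is the sum defining $\mathcal S_w$, restricted to the strip, minus its expectation. Differentiation gives

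$$\bar{\mathcal S}(t,\beta)-\bar{\mathcal S}(t,\beta')=-\{D(t)+O(L^2\eta)\}N^{1/2}(\beta-\beta').\tag{5}$$

**LEMMA 3.1** *Let $(t,\beta)$ and $(t',\beta')$ be admissible, with $|t-t'|\leqslant1$. Let $\Delta$ be the largest distance between their surfaces on $|z-t|_\infty\leqslant2$. Then*

$$R_w(t,\beta)\prec\eta^{1/2},\qquad R_w(t,\beta)-R_w(t',\beta')\prec\Delta^{1/2}+\eta^{1/2}|t-t'|+N^{-1/2}.$$

**Proof.** The summands are bounded by $Cw_iN^{-1/2}$. The total variances are at most $C\pi_n$ and $C(\Delta+\pi_n|t-t'|^2)$ respectively. Bernstein's inequality gives the claim on a grid of mesh $n^{-3}$. Outside a negligible event, at most $L$ observations in a window lie within $Cn^{-3}$ of any grid surface. Leaving the grid therefore costs $O_\prec(N^{-1/2})$. □

We use Theorem 1.1 of Zaitsev (1987), combined with Strassen's theorem, in the following form. Let $\varepsilon_i$ be independent and centred, with unit variance and $\mathsf E\exp(|\varepsilon_i|/c)\leqslant2$. Let $v_i\in\mathbb R^k$ satisfy $|v_i|\leqslant\vartheta$. For every $y>0$, the sum $\sum\varepsilon_iv_i$ can be coupled with a centred normal vector of the same covariance so that they differ by more than $y$ with probability at most $C\exp\{-y/(C\vartheta)\}$. Here $C=C(k,c)$.

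**LEMMA 3.2** *Let $(X_i,c_i)$ be i.i.d. and measurable with respect to a $\sigma$-field $\mathcal G$, with $|c_i|\leqslant1$ and $\mathsf E(c_i^2|X_i)=(1-\pi_n)p(1-p)$. Given $\mathcal G$, let the $\varepsilon_i$ be as above. Then there is a white noise $W$, independent of $\mathcal G$, with*

$$N^{-1/2}\sum_ic_i\varepsilon_i\,g(z_i-t)-\int g(z-t)\,W(dz)\prec\eta^{4/5}.$$

**Proof.** Divide space into cubes $Q$ of side $\varrho=N^{-1/(5d)}$. Let $r_Q$ be the vector of monomials of degree less than $2d$, rescaled to $Q$. On $Q$, the function $g(\cdot-t)$ is a bounded linear combination of $r_Q$ plus a remainder $O(\varrho^{2d})=O(N^{-2/5})$. By Bernstein's inequality the remainders contribute $O_\prec(N^{-2/5})$ to the sum, and likewise to the integral.

Put $S_Q=N^{-1/2}\sum_{z_i\in Q}c_i\varepsilon_ir_Q(z_i)$. Let $\hat\Sigma_Q$ be its conditional covariance and $\Sigma_Q$ the covariance of $\int_Qr_Q\,dW$. The eigenvalues of $\Sigma_Q$ are of order $\varrho^d$, and $\hat\Sigma_Q-\Sigma_Q\prec(\varrho^d/N)^{1/2}+\pi_n\varrho^d$. Therefore

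$$\hat\Sigma_Q^{1/2}-\Sigma_Q^{1/2}\prec N^{-1/2}+\eta\varrho^{d/2}.$$

Apply Zaitsev's theorem given $\mathcal G$, independently in each cube, with $y=L^2N^{-1/2}$. This gives standard normal vectors $G_Q$ with $S_Q-\hat\Sigma_Q^{1/2}G_Q\prec N^{-1/2}$. They are independent of each other and of $\mathcal G$. Complete the vectors $\Sigma_Q^{1/2}G_Q$ to a white noise using independent randomness.

The errors $S_Q-\Sigma_Q^{1/2}G_Q$ are conditionally independent and centred, and each window meets $O(\varrho^{-d})$ cubes. After truncation, Hoeffding's inequality bounds their contribution by $O_\prec(N^{-2/5}+\eta)$. Both sides have Lipschitz constants in $t$ that are polynomial in $n$, so a union bound over a grid finishes the proof. □

We apply Lemma 3.2 twice.

1. Take $\mathcal G=\sigma(X_i,I_i,I_iY_i:i\leqslant n)$ and $c_i\varepsilon_i=(1-I_i)\xi_i$. This gives $W$, which is independent of the strip.
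2. Let $\mathcal X$ be generated by the data and $W$, and draw the weights independently of $\mathcal X$. Take $\mathcal G^*=\sigma(\mathcal X,I_iw_i:i\leqslant n)$, $c_i=(1-I_i)\xi_i$, and $\varepsilon_i=(w_i-1)/\sqrt\omega$ outside the strip. This gives $W^*$, with fields $B^*$ and $a^*$, independent of $\mathcal G^*$.

Call $W$ *regular* if $B$ and its first two derivatives are bounded by $L$ on $\mathcal T$, and

$$|\nabla^2B(t)-\nabla^2B(t')|\leqslant L(|t-t'|+1/n)^{1/2}.$$

By (A1), the increments of $\nabla^2B$ have variance $O(|t-t'|)$. The inequalities of Dudley and Borell show that these bounds hold, even with $L/2$, outside a negligible event.

For a field $\tilde B$ that obeys the bounds with $CL$, put $\bar\beta(t)=\beta_h(t)+N^{-1/2}\tilde B(t)$ and let $\theta_t$ be the surface of $(t,\bar\beta(t))$. Its first two $t$-derivatives are $O(L\eta)$. Let $Z_w(t;\tilde B)$ be the first coordinate of $D(t)^{-1}R_w\{t,\bar\beta(t)\}$.

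**LEMMA 3.3** *For $x=ht\in J$,*

$$\begin{aligned}N^{1/2}(l_n-l_h)(x)&=a(t)+Z_1(t;B)+O_\prec(\eta^{3/4}),\\ N^{1/2}(l_n^*-l_h)(x)&=a(t)+\sqrt\omega\,a^*(t)+Z_w(t;B+\sqrt\omega B^*)+O_\prec(\eta^{3/4}).\end{aligned}$$

*Under (B2), the second formula holds with Poisson(1) weights on the right and an extra error $O_\prec(n^{-1/4})$.*

**Proof.** Take $\tilde B=B$ or $\tilde B=B+\sqrt\omega B^*$. By (4), (5) and Lemma 3.2,

$$\mathcal S_w(t,\beta)=-D(t)N^{1/2}(\beta-\bar\beta)+R_w(t,\beta)+O_\prec(\eta^{4/5}).$$

Since $R_w\prec\eta^{1/2}$, fact (C1) shows that every minimiser satisfies $\beta-\bar\beta\prec(\eta/N)^{1/2}\leqslant\eta^{3/2}$. Lemma 3.1 then gives $R_w(t,\beta)-R_w(t,\bar\beta)\prec\eta^{3/4}$, and (C2) yields the two formulas.

For (B2), draw an infinite i.i.d. sequence of uniform indices and an independent Poisson$(n)$ variable $n'$. The first $n$ draws give Efron's weights, and the first $n'$ give i.i.d. Poisson(1) weights. Given the data and $n'$, the two scores differ by a sum of $|n-n'|\prec n^{1/2}$ i.i.d. terms. For admissible pairs, this sum has mean $\pm|n-n'|\mathcal S_1/n\prec n^{-1/2}$ and variance $O_\prec(n^{-1/2})$. As in Lemma 3.1, it is uniformly $O_\prec(n^{-1/4}+N^{-1/2})$. Since $n^{-1/4}\leqslant\eta^{1/2}$, the argument above still applies. □

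We next study the Gaussian field near the level $c_\alpha$. For $\varsigma=\pm1$ put

$$V(\varsigma,t)=\varsigma a(t)-c_\alpha s(ht),\qquad M=\max V.$$

Partition $\mathcal T$ into congruent cubes of side between $L^{-2}$ and $2L^{-2}$. An index $j$ stands for a cube $Q_j$ together with a sign $\varsigma_j$. Let $t_j$ be the centre of $Q_j$, put $x_j=ht_j$, and let $Q_j^+$ be the closed union of $Q_j$ and its neighbours.

Write $V_j=V(\varsigma_j,\cdot)$. Let $M_j$ and $M_j^0$ be its maxima over $Q_j^+$ and over the closure of $Q_j$. Let $\kappa_j$ be the largest $\kappa$ such that, for some point $\tau_j\in Q_j^+$,

$$V_j(t)\leqslant M_j-\kappa|t-\tau_j|^2\qquad\text{for all }t\in Q_j^+.$$

Let $E_j$ be the measure $\varsigma_jf_1(hz)\mathbf 1(|z-t_j|_\infty\leqslant5)\,dz$. The measures $E_j$ and $(z-t_j)E_j$ span $d+1$ Cameron–Martin directions, whose Gram matrix is bounded above and below. Hence

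$$W=W'+\gamma_0E_j+\gamma\cdot(z-t_j)E_j,$$

where $(\gamma_0,\gamma)$ is normal, has covariance bounded above and below, and is independent of $W'$. For $|t-t_j|_\infty\leqslant4$,

$$V_j(t;W)=V_j(t;W')+\gamma_0+\gamma\cdot\{\Psi(t)-t_j\},\qquad\Psi(t)=\int k_t(z)f_1(hz)\,z\,dz.\tag{6}$$

Here $\Psi(t)=t$ if $q\geqslant1$. If $q=0$, then $\Psi(t)-t$ and its derivative are $O(h)$. Put $\mathcal F_j=\sigma(W',\gamma)$.

**LEMMA 3.4** *Almost surely $\kappa_j>0$. For $1/n\leqslant y\leqslant1/L$ and $\kappa\geqslant1/n$:*

1. *$\mathrm P(|M_j|\leqslant y)\prec yh^d$, and the same holds for $M_j^0$.*
2. *The sum of $\mathrm P(|M_j^0|\leqslant y,\,|M_k^0|\leqslant y)$ over pairs of non-adjacent cubes is $O_\prec(y^2)$.*
3. *$\mathrm P(|M_j|\leqslant y,\ \kappa_j<\kappa)\prec y\kappa h^d$.*

**Proof.** Dudley's bound gives $c_\alpha=O(L^{1/2})$. Let $x_0$ minimise $u$ on $J$. There are at least $(hL)^{-d}/C$ points $t\in3\mathbb Z^d\cap\mathcal T$ with $|ht-x_0|\leqslant1/L$. The values $a(t)$ at these points are independent, and each exceeds $c_\alpha s(ht)$ with probability at least $L^{-1}\exp\{-u(x_0)^2/2\}$. As $\mathrm P(M\leqslant0)=1-\alpha$, it follows that $\exp\{-u(x)^2/2\}\prec h^d$ for all $x$. In particular $c_\alpha\asymp L^{1/2}$. For regular $W$, $V_j$ varies by $O(1/L)$ on $Q_j^+$. Therefore, up to a negligible term,

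$$\mathrm P(M_j\geqslant-1/L)\leqslant\mathrm P\{V_j(t_j)\geqslant-C/L\}\prec h^d.\tag{7}$$

Let $\mathcal A\in\mathcal F_j$. Suppose that, for every $W'$, the $\gamma$-section of $\mathcal A$ fills at most a fraction $\vartheta\geqslant1/n$ of each cube of side $1/L$. We claim that

$$\mathrm P(|M_j|\leqslant y,\ \mathcal A)\prec y\vartheta h^d,\tag{8}$$

and that the same holds for $M_j^0$. By (6), given $W'$, the pair $(M_j,\gamma)$ is the image of $(\gamma_0,\gamma)$ under a volume-preserving Lipschitz shear. Consider its density on the product of $[-1/L,1/L]$ with a cube of side $1/L$. It varies there by a bounded factor, unless the box corresponds to $|(\gamma_0,\gamma)|>L$. The latter boxes have negligible total probability. Comparing volumes within each box and using (7) gives (8).

Part 1 is the case $\vartheta=1$.

For part 2, suppose first that $|t_j-t_k|_\infty>3$. Then the two maxima are independent and part 1 applies. Otherwise (6) holds on both cubes, and $M_k^0-\varsigma_j\varsigma_kM_j^0$ does not depend on $\gamma_0$. Some coordinate separates the two cubes by at least $L^{-2}$. In the corresponding coordinate of $\gamma$, this difference is monotone with absolute slope at least $L^{-2}/2$. So (8) applies with $\vartheta\prec y$. There are $O_\prec(h^{-d})$ such pairs.

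For part 3 we use a variant of Jensen's lemma (see Crandall et al., 1992). Let $G$ be continuous on a compact subset of the unit ball. For $\gamma'\in\mathbb R^d$, let $v(\gamma')$ maximise $G(v)+\kappa|v|^2/2+\gamma'\cdot v$, and put $\gamma=\gamma'+\kappa v(\gamma')$. Expanding the square gives

$$G(v)+\gamma\cdot v\leqslant G\{v(\gamma')\}+\gamma\cdot v(\gamma')-\kappa|v-v(\gamma')|^2/2\qquad\text{for all }v.$$

The map $v(\cdot)$ is monotone, so $\gamma'\mapsto\gamma$ does not decrease distances, and hence does not decrease volume. It moves points by at most $\kappa$. Its image therefore misses at most a fraction $2d\kappa L$ of any cube of side $1/L$.

Apply this to $V_j(\cdot;W')$ in the coordinate $v=\Psi(t)-t_j$, with $4\kappa$ in place of $\kappa$. Then (8) gives part 3. Letting $\kappa\to0$ shows that $\kappa_j>0$ almost surely. □

Fix a large constant $C_0$ and put $\varepsilon=\eta^{1/2}L^{C_0}$. The next lemma shows that a perturbation of this size acts *linearly* on the coverage probability.

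**LEMMA 3.5** *There is a measure $\nu$ on pairs $(j,W)$ with the following properties.*

1. *It is carried by pairs for which $W$ is regular, $Q_j$ does not touch $\partial\mathcal T$, $M_j=0$ and $\tau_j\in Q_j$. For every set $\mathcal A$,*
$$\nu(\{j\}\times\mathcal A)\leqslant CL\,\mathrm P(|M_j|\leqslant1/L,\ W-M_jE_j\in\mathcal A).\tag{9}$$
*In particular, each $j$ has mass $O_\prec(h^d)$, and $\nu(\kappa_j<\kappa)\prec\kappa$ for $\kappa\geqslant1/n$.*
2. *Let $Z(\varsigma,t;W)$ be a functional with $|Z|\leqslant\varepsilon$ for regular $W$. Suppose that it changes by at most $\eta^{3/4}L^{C_0}$ when a regular $W$ is replaced by a regular $W+yE_j$ with $|y|\leqslant\varepsilon$. Then*
$$\mathrm P\{\sup(V+Z)\leqslant0\}=1-\alpha-\int\sup_{t\in Q_j^+}\{V_j(t)+Z(\varsigma_j,t)\}\,d\nu+O_\prec(\eta^{3/4}).$$

**Proof.** By (6), the noise $W_j^\circ=W-M_jE_j$ is $\mathcal F_j$-measurable. Given $\mathcal F_j$, the variable $M_j$ is normal with variance of order one. Denote its conditional density by $p_j$. Let $C_1$ bound the change in $a$ caused by adding $E_j$. Let $\mathcal B_j\in\mathcal F_j$ be the event on which all of the following hold:

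- $Q_j$ does not touch $\partial\mathcal T$, and $\tau_j\in Q_j$;
- $W_j^\circ+yE_j$ is regular for all $|y|\leqslant1$;
- $|\mathsf E(M_j|\mathcal F_j)|\leqslant L$;
- $V(\varsigma,t;W_j^\circ)<-(C_1+2)\varepsilon$ for all $(\varsigma,t)$ outside $\{\varsigma_j\}\times Q_j^+$.

Define

$$\int G\,d\nu=\sum_j\mathsf E\{\mathbf 1_{\mathcal B_j}\,p_j(0)\,G(j,W_j^\circ)\}.$$

On $\mathcal B_j$ we have $p_j(y)=p_j(0)\exp\{O(L|y|)\}$ for $|y|\leqslant1$. This gives (9), and Lemma 3.4 gives the rest of part 1.

Put $\mathcal A_j=\mathcal B_j\cap\{|M_j|\leqslant\varepsilon\}$. On $\mathcal A_j$ we have $V<-2\varepsilon$ outside $\{\varsigma_j\}\times Q_j^+$. Thus $M=M_j$ there, and the events $\mathcal A_j$ are disjoint.

Conversely, suppose that $|M|\leqslant\varepsilon$, and let $j$ contain a global maximiser. Apart from negligible events, $\mathcal B_j$ can fail in only two ways. Either $Q_j$ touches the boundary, or $|M_k^0|\leqslant C\varepsilon$ for a non-adjacent cube. A competitor of opposite sign inside $Q_j^+$ is excluded by regularity. By Lemma 3.4 the two possibilities have total probability $O_\prec(\varepsilon h+\varepsilon^2)\prec\eta^{3/4}$.

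For regular $W$, the events $\{\sup(V+Z)\leqslant0\}$ and $\{M\leqslant0\}$ can differ only if $|M|\leqslant\varepsilon$. Let $\Delta_j$ be the integrand in part 2, evaluated at $W_j^\circ$. It is $\mathcal F_j$-measurable and $|\Delta_j|\leqslant\varepsilon$. On $\mathcal A_j$, the first event is $\{M_j+\Delta_j+O_\prec(\eta^{3/4})\leqslant0\}$ and the second is $\{M_j\leqslant0\}$. Integrating over $|M_j|\leqslant\varepsilon$ given $\mathcal F_j$, their probabilities differ by

$$-p_j(0)\{\Delta_j+O_\prec(\eta^{3/4}+\varepsilon^2)\}.$$

Take expectations on $\mathcal B_j$ and sum over $j$. □

We need two properties of $\mathfrak m$. Brownian scaling gives

$$\mathfrak m(c\Gamma,\lambda H)=c^{2/3}\lambda^{-1/3}\,\mathfrak m(\Gamma,H).\tag{10}$$

Next suppose that $\Gamma\leqslant\Gamma'+\vartheta|\cdot|$ and $H\succeq H'$. Compare $\mathbb W$ with a sum of two independent fields by the Sudakov–Fernique inequality, and split the parabola between them. For $0<\lambda<1$ this gives

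$$\mathfrak m(\Gamma,H)\leqslant(1-\lambda)^{-1/3}\mathfrak m(\Gamma',H')+\lambda^{-1/3}\vartheta^{2/3}\,\mathfrak m(|\cdot|,H').$$

So $\mathfrak m$ is uniformly continuous when $\Gamma$ is bounded on the unit sphere and $H$ is bounded above and below.

**LEMMA 3.6** *Fix a pair $(j,W)$ as in Lemma 3.5(1), and write $\tau=\tau_j$ and $H=-\nabla^2V_j(\tau)$. Fix a field $\tilde B$ obeying the regularity bounds with $CL$, and constants $\lambda>0$ and $c\neq0$. Put*

$$\Gamma(\zeta)=\int k_\tau^2(z)f_1(hz)\,\big|\nabla_t\theta_t(z)|_{t=\tau}\cdot\zeta\big|\,dz,\qquad\mathcal E=\mathsf E\sup_{Q_j^+}\{\lambda V_j+cZ_w(\cdot;\tilde B)\},$$

*where the expectation is over the strip and its weights. Then:*

1. *$0\leqslant\mathcal E\prec\min(\eta^{2/3}\kappa_j^{-1/3},\,\eta^{1/2})$.*
2. *If $\kappa_j\geqslant1$, then $\mathcal E=\mathfrak m\{c^2\,\mathsf E(w^2)\,\Gamma,\ \lambda H\}+O_\prec(\eta^{3/4})$.*

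**Proof.** Since $\mathsf EZ_w(\tau)=0$, we may replace $Z_w(t)$ by $Z_w(t)-Z_w(\tau)$. This shows that $\mathcal E\geqslant0$. By Lemma 3.1,

$$Z_w(t)-Z_w(t')\prec(\eta|t-t'|)^{1/2}+N^{-1/2}.\tag{11}$$

Maximise the right side minus $\lambda\kappa_j|t-\tau|^2$, with $t'=\tau$, and use $\kappa_j\leqslant CL$. This proves part 1.

Now let $\kappa_j\geqslant1$. By (11), the supremum may be restricted to $|t-\tau|\leqslant\varrho=\eta^{1/3}L^C$, and then to a grid of mesh $1/n$. On this ball, regularity gives

$$V_j(\tau+\zeta)=-\zeta^\top H\zeta/2+O_\prec(\varrho^{5/2}).$$

On the grid, $Z_w(\cdot)-Z_w(\tau)$ is a sum of $n$ i.i.d. centred vectors. An indicator changes only if $|Y_i-\theta_\tau(z_i)|\leqslant CL\eta\varrho$, and $k_t$ changes by $O(\varrho)$. The third moments of the sup-norms of the summands therefore add up to $O_\prec(N^{-1/2}\eta\varrho)\prec\eta^{7/3}$. The same bound holds for Gaussian summands with equal covariance.

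We apply Lindeberg's method to the smooth maximum $\vartheta\log\sum_k\exp(y_k/\vartheta)$, as in Chatterjee (2005b). This function is within $O(\vartheta L)$ of the maximum, and the absolute values of its third derivatives sum to at most $6\vartheta^{-2}$. Replacing the summands by Gaussian ones thus changes the expected maximum by $O_\prec(\vartheta+\vartheta^{-2}\eta^{7/3})$. Take $\vartheta=\eta^{7/9}$.

The indicators at $t$ and $t'$ differ exactly when $Y_i$ lies between the two surfaces. This forces $I_i=1$, and has conditional probability

$$f_0(X_i)\,\big|\nabla_t\theta_t(z_i)|_{t=\tau}\cdot(t-t')\big|+O_\prec(\eta\varrho^2).$$

The change in $k_t$ and the centring also contribute $O_\prec(\eta\varrho^2)$ to the variance. Hence

$$\operatorname{Var}\{Z_w(t)-Z_w(t')\}=\mathsf E(w^2)\,\Gamma(t-t')+O_\prec(\eta\varrho^2).$$

Chatterjee (2005a) proved the following. If two Gaussian $k$-vectors have equal means and their increment variances differ by at most $\vartheta$, then their expected maxima differ by at most $(\vartheta\log k)^{1/2}$. We may therefore pass to the field $\mathbb W$ at a cost $O_\prec(\eta^{1/2}\varrho)$.

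Finally, $\Gamma(\zeta)\leqslant CL\eta|\zeta|$ and $H\succeq2I$. The inequalities of Dudley and Borell, applied on dyadic shells, show that the restriction to the ball and the grid is also harmless for $\mathbb W$. All errors are $O_\prec(\eta^{3/4})$. □

Regress $B(t_j)$ and its first two derivatives at $t_j$ on $a(t_j)$. Call $(j,W)$ *typical* if the vector of residuals has norm at most $L^{1/4}$.

**LEMMA 3.7** *For every $C$, the $\nu$-integral of $\min(\eta^{2/3}\kappa_j^{-1/3},\eta^{1/2})$ over atypical pairs is $o(b_nL^{-C})$. Uniformly over typical pairs, $\kappa_j\geqslant1$ and, for $\tilde B=B$,*

$$\mathfrak m(\Gamma,H)=\sigma(x_j)\,m_n(x_j)+o(b_n).$$

**Proof.** The residuals are normal with bounded variances and are independent of $a(t_j)$. Subtracting $M_jE_j$ changes them by $O(|M_j|)$. By (9) and (7), the atypical pairs have total mass $O_\prec\{\exp(-L^{1/2}/C)\}$. By Lemma 3.5(1), the square of the integrand has integral $O_\prec(\eta^{4/3})$. The Cauchy–Schwarz inequality gives the first claim.

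For the rest, evaluate all functions of $x$ at $x_j$. Up to $O(h)$, and together with two derivatives in $t$, the regression coefficient of $B(t)$ on $a(t_j)$ is the coefficient vector of the polynomial

$$\Pi\{K_q(\cdot+t-t_j)\}/\|K_q\|^2.$$

Its intercept has Hessian $-\Lambda$ at $t_j$. Its surface has $t$-gradient $P_K(z-t_j)$ at $t_j$. Moreover $a(t_j)=\varsigma_ju\sigma+O(1/L)$ with $u\asymp L^{1/2}$, and by regularity $B$ and its two derivatives vary by $O(1)$ on $Q_j^+$. For typical pairs we obtain $\nabla^2V_j=-u\sigma\{\Lambda+o(1)\}$ throughout $Q_j^+$, so $\kappa_j\geqslant1$. We also obtain

$$\nabla_t\theta_t(z)|_{t=\tau}=\nabla_t\theta_{h,t}(z)|_{t=\tau}+\varsigma_jN^{-1/2}u\sigma\{P_K(z-\tau)+o(1)\}.\tag{12}$$

Note that $k_\tau(z)=K_q(z-\tau)/f_1+O(h)$.

In Case I, the first term of (12) is $O(N^{-1/2})$ by (3), and is absorbed in the $o(1)$. Thus

$$\Gamma=\sigma^2u\,\{p(1-p)f_XN\}^{-1/2}\{\Gamma_K+o(1)\}.$$

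In Case II, (12) equals $h\nabla l+o(h)$, and

$$\Gamma(\zeta)=\frac{\sigma^2hf_0}{p(1-p)}\,|\nabla l\cdot\zeta|+o(h)|\zeta|.$$

The limiting field is then a Brownian motion in $y=\nabla l\cdot\zeta$, and the minimum of $\zeta^\top\Lambda\zeta$ for given $y$ is $y^2/\nabla l^\top\Lambda^{-1}\nabla l$. In both cases, (10) and the continuity of $\mathfrak m$ give the claim. □

**Proof of Theorem 2.1.** Put $\nu_n=\int s(x_j)\,d\nu\prec1$. Let $\mu_n$ be the law of $x_j$ under $s(x_j)\,d\nu/\nu_n$.

We first bound $\nu_n$ from below. Let $G_n$ be the cdf of $\sup|a(t)|/s(ht)$. Lemma 3.5 with $Z=-\eta^{2/3}s(ht)$ gives

$$G_n(c_\alpha+\eta^{2/3})-G_n(c_\alpha)=\eta^{2/3}\{\nu_n+o(1)\}.$$

By Prékopa's theorem $\log G_n$ is concave. By Borell's inequality $G_n(c_\alpha+C)\geqslant1-\alpha/2$. Hence $\nu_n\geqslant1/C$.

Now condition on $\mathcal G$, which is independent of $W$, and take

$$Z(\varsigma,t)=\varsigma Z_1(t;B)-y\,s(ht).$$

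A shift of $W$ by at most $\varepsilon E_j$ moves the surfaces by $O(\varepsilon N^{-1/2})$. By Lemma 3.1, the hypotheses of Lemma 3.5 therefore hold outside a negligible $\mathcal G$-event, if $C_0$ is large. On $Q_j^+$ we have $y\,s(ht)=y\,s(x_j)+O(yh)$. Averaging over $\mathcal G$ and applying Lemmas 3.6 and 3.7 gives

$$\mathrm P\{\sup(V+Z)\leqslant0\}=1-\alpha+\int\{y\,s(x_j)-\sigma(x_j)m_n(x_j)+o(b_n)\}\,d\nu+o(b_n).$$

This is the right side of (2). By Lemma 3.3, the event $\{T_n\leqslant c_\alpha+y\}$ lies between two such events in which $y$ is changed by $O_\prec(\eta^{3/4})=o(b_n)$. This proves (2).

Finally let $s=\sigma$. Up to $O_\prec(h)$, the field $a(t)/\sigma(ht)$ is a stationary Gaussian field $a_0$ with finite range and covariance $1-t^\top\Lambda t/2+o(|t|^2)$. We use the classical limit theorem (Rosenblatt, 1976; Piterbarg, 1996, Section 14): if

$$2h^{-d}(2\pi)^{-(d+1)/2}(\det\Lambda)^{1/2}\,c^{d-1}e^{-c^2/2}\to\lambda,$$

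then $\mathrm P(\max_{J_0/h}|a_0|\leqslant c)\to\exp(-\lambda\operatorname{vol}J_0)$ for every cube $J_0$. So $c=c_\alpha$ satisfies this relation with $\lambda=|\log(1-\alpha)|$, and $c_\alpha\sim(2d\delta L)^{1/2}$. Replacing $c$ by $c-y/c$ multiplies $\lambda$ by $e^y$.

Let $\chi$ be Lipschitz on $J$. Divide $J$ into small cubes and delete corridors of width $2h$, which makes the pieces independent. An exceedance in the corridors has probability $O_\prec(h)$. Letting the mesh tend to zero gives

$$\log\mathrm P\big[|a(t)|\leqslant\sigma(ht)\{c_\alpha-y\chi(ht)/c_\alpha\}\ \ \forall t\in\mathcal T\big]\to\log(1-\alpha)\int_Je^{y\chi}.$$

The left side is concave in $y$, again by Prékopa's theorem. Its difference quotient at $0$, with step $c_\alpha\eta^{2/3}\to0$, therefore tends to $\log(1-\alpha)\int_J\chi$. Comparing with Lemma 3.5 for $Z=\eta^{2/3}\sigma(ht)\chi(ht)$, we find

$$\int\sigma(x_j)\chi(x_j)\,d\nu=(1-\alpha)|\log(1-\alpha)|\,c_\alpha\Big\{\int_J\chi+o(1)\Big\}.$$

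This gives the asymptotics of $\nu_n$ and shows that $\mu_n$ converges weakly to Lebesgue measure. Since $m_n/b_n$ is a bounded multiple of a fixed continuous function, the formula for $\bar m_n$ follows. □

**Proof of Theorem 2.2.** By Lemma 3.3, up to a uniform error $o(b_n)$,

$$(N/\omega)^{1/2}(l_n^*-l_n)=a^*+Z'+Z'',\qquad Z'=\omega^{-1/2}Z_w(\cdot;B+\sqrt\omega B^*),\quad Z''=-\omega^{-1/2}Z_1(\cdot;B).$$

Under (B2) this uses $\delta>1/(4d)$, which makes $n^{-1/4}L^C=o(b_n)$.

Apply Lemma 3.5 to $W^*$, conditionally on $\mathcal G^*$, and then average over the weights in the strip. Outside a negligible event, and for $y=O(b_n)$,

$$\mathrm P(T_n^*\leqslant c_\alpha+y\mid\mathcal X)=1-\alpha+\nu_n\{y+o(b_n)\}-\Xi,\qquad\Xi=\int\mathsf E(\Delta\mid\mathcal X)\,d\nu.\tag{13}$$

Here $\nu$ acts on $(j,W^*)$, and $\Delta$ is $\sup_{Q_j^+}\{V_j+\varsigma_j(Z'+Z'')\}$ truncated to $[-\varepsilon,\varepsilon]$, with $V_j$ built from $W^*$. The truncation is active only on a negligible event. The left side of (13) is the bootstrap probability, because the weights are independent of $\mathcal X$.

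*Concentration of $\Xi$.* The variable $\Xi$ is a function of $W$ and of the observations in the strip. Replace the binomial number of these observations by a Poisson number with the same mean. This changes their joint law by at most $\pi_n$ in total variation (Barbour and Hall, 1984).

In the Poisson model, the contents of different unit cells in $z$-space are independent. Each of the $O(h^{-d})$ relevant cells affects only the indices $j$ within a bounded distance. By Lemma 3.5(1), it changes $\Xi$ by $O_\prec(\varepsilon h^d)$. We apply the bounded differences inequality and return to the binomial model. Outside an event of probability $O(\pi_n)$,

$$|\Xi-\mathsf E\Xi|\leqslant L^C(\varepsilon h^{d/2}+\varepsilon\pi_n).$$

This is $o(b_n)$ because $\delta>1/(7d)$.

*The mean of $\Xi$.* Condition on $W$, which is independent of the strip. Suppose that $(j,W^*)$ is typical, that $W$ is regular, and that $|B(t_j)|+|\nabla B(t_j)|\leqslant L^{1/4}$. The condition on $W$ fails with probability $O\{\exp(-L^{1/2}/C)\}$. By Lemma 3.6(1), applied to $Z'$ and $Z''$ with $\lambda=1/2$, and by Lemma 3.7, all other configurations contribute $o(b_n)$.

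For $\tilde B=B+\sqrt\omega B^*$, the gradient (12) is multiplied by $\sqrt\omega$, up to terms absorbed in its $o(1)$. For $\tilde B=B$ the gradient is $O(N^{-1/2}L^{1/4})$. Lemma 3.6(2), with $c^2=1/\omega$ and $\mathsf Ew^2=1+\omega$, and the scaling (10) give, for fixed $\lambda>0$,

$$\mathsf E\sup(\lambda V_j+\varsigma_jZ')=\lambda^{-1/3}A(\omega)\,\sigma(x_j)m_n(x_j)+o(b_n),\qquad\mathsf E\sup(\lambda V_j\pm Z'')=o(b_n).$$

For $0<\lambda<1$, the supremum of $V_j+\varsigma_j(Z'+Z'')$ lies between

$$\sup\{(1+\lambda)V_j+\varsigma_jZ'\}-\sup(\lambda V_j-\varsigma_jZ'')\quad\text{and}\quad\sup\{(1-\lambda)V_j+\varsigma_jZ'\}+\sup(\lambda V_j+\varsigma_jZ'').$$

Take expectations, and let $n\to\infty$ and then $\lambda\to0$. This gives $\mathsf E\Xi=\nu_n\{A(\omega)\bar m_n+o(b_n)\}$.

Now evaluate (13) at $y=A(\omega)\bar m_n\pm\vartheta b_n$, where $\vartheta\to0$ slowly. The two values lie on opposite sides of $1-\alpha$, which locates $c^*_\omega$. The exceptional probability is $O(\pi_n)=o(b_n)$, so the coverage formula follows from (2) by monotonicity. □

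**Proof of Corollary 2.1.** By Theorem 2.2, $\hat c=c_\alpha+\bar m_n+o(b_n)$ outside an event of probability $o(b_n)$. Apply (2). □

**Proof of Theorem 2.3.** Consider the oracle responses $Y_i^o=y_p(U_i)/f_0(X_i)$. They satisfy (A2), with quantile curve $0$ and the same $f_0$. Let $T^o$ be the supremum of $N^{1/2}|l_n^o|/s$ over $x\in J$ and over all minimisers. Put

$$\vartheta=L^9(N^{-1/2}+N^{1/2}h^{q+1}+e_n).$$

We may assume that $\vartheta$ is below any fixed negative power of $L$ that we need, since otherwise there is nothing to prove.

*Stability.* Clip all responses at $\pm L^3N^{-1/2}$. This does not change the score at admissible pairs. We claim that the following holds outside a negligible event. If, in the window of $t$, responses $Y_i'$ differ from $Y_i^o$ after clipping by at most $\vartheta N^{-1/2}$, then every minimiser for $Y'$ is within $L^C\vartheta N^{-1/2}$ of any oracle minimiser $\beta^o$.

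The two scores differ only through observations with $|Y_i^o-\theta(z_i)|\leqslant\vartheta N^{-1/2}$. As in Lemma 3.1, there are uniformly $O_\prec(N^{1/2}\vartheta)$ of these. The first sum in (4) does not depend on $\beta$. Hence (5), Lemma 3.1 and (C2) show that, on the sphere $N^{1/2}|\beta-\beta^o|=\lambda$, the score for $Y'$ equals

$$-\{D(t)+o(1)\}N^{1/2}(\beta-\beta^o)+O_\prec\{(\lambda N^{-1/2})^{1/2}+\vartheta\}.$$

Since $N^{-1/2}\leqslant\vartheta$, the first term dominates when $\lambda=L^C\vartheta$ and $C$ is large. The claim follows from (C1).

We apply the claim twice. First let $Y_i'$ be $Y_i$ minus the Taylor polynomial of $l$ at $x$. Both $Y_i-l(X_i)$ and $Y_i^o$ equal $(U_i-p)/f_0(X_i)+O\{(U_i-p)^2\}$ near $U_i=p$. When $|U_i-p|>L^4N^{-1/2}$, both $Y_i'$ and $Y_i^o$ are clipped on the same side. The hypothesis therefore holds, and by equivariance

$$\sup_JN^{1/2}|l_n-l|/\hat s-T^o\prec\vartheta.\tag{14}$$

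Second, $T_n^\circ$ is within $O_\prec(\vartheta)$ of the oracle statistic computed from the $U_i^\circ$. Both statements hold on the event that $\hat f_0$ and $\hat s$ have relative error at most $e_n$.

*Anti-concentration.* Let $G_X$ be the conditional cdf of $T^o$ given the design $X=(X_1,\dots,X_n)$, and suppose that $G_X(c)\geqslant(1-\alpha)/2$. Divide $\mathcal T$ into cubes $Q$ of side about 1, and put

$$M_Q^\pm=\sup_{t\in Q}\{\pm N^{1/2}l_n^o(ht)-c\,s(ht)\}.$$

Adding $yN^{-1/2}$ to all responses in the windows of $Q$ adds exactly $\pm y$ to $M_Q^\pm$. Given $X$ the responses are normal, and outside a negligible event this direction has Cameron–Martin norm of order one. Conditionally on its orthogonal complement, $M_Q^\pm$ is thus normal with variance of order one, unless it is infinite. Comparing densities as in (8), we obtain for $y\leqslant1/L$, up to a negligible term,

$$\mathrm P(|M_Q^\pm|\leqslant Cy\mid X)\leqslant CLy\,\mathrm P(M_Q^\pm>0\mid X).$$

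The variables $M_Q^\pm$ fall into a bounded number of classes, and within each class they are conditionally independent. Therefore $\sum\mathrm P(M_Q^\pm>0\mid X)\leqslant C|\log G_X(c)|\leqslant C$. If $|T^o-c|\leqslant y$, then some $|M_Q^\pm|$ is at most $Cy$. Hence

$$G_X(c+y)-G_X(c-y)\leqslant CLy+O(1/n).\tag{15}$$

*Conclusion.* Let $c_\pm$ be the quantiles of $G_X$ at the levels $1-\alpha\pm1/n$. They depend on $X$ only. By the second application of stability,

$$c_--L^C\vartheta\leqslant c^\circ\leqslant c_++L^C\vartheta$$

outside an event of probability $e_n+O(1/n)$. By (14), the coverage probability lies between $\mathsf EG_X(c_--2L^C\vartheta)$ and $\mathsf EG_X(c_++2L^C\vartheta)$, up to $O(e_n+1/n)$. By (15), both are $1-\alpha+O_\prec(\vartheta)$. □

## 4 An Example

For $d=q=1$, the scaling relation (10) gives

$$C_K=c_*\Big\{\frac{\int|v|K^2(v)\,dv}{2\,\|K'\|\int v^2K(v)\,dv}\Big\}^{2/3}.$$

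For the quartic kernel $K(v)=\frac{15}{16}(1-v^2)_+^2$ we have $\int|v|K^2=45/256$, $\int v^2K=1/7$ and $\|K'\|^2=15/7$. Thus $C_K\approx0.559$.

Take the median curve, $s=\sigma$, $\alpha=0.05$, $c_\alpha=3$, and a design that is constant on $J$ with $nhf_X=1000$. Then $m_n\approx0.128$. The leading terms of Theorems 2.1 and 2.2 give coverage $0.931$ for the Gaussian band and $0.961$ for the bootstrap band with $\omega=1$. These numbers are evaluations of the asymptotic formulas, not simulation results. They suggest that the second-order term can matter even with a thousand observations per bandwidth.
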